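# Learning Linear Covariance Models from a Single Observation in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear covariance model, a Gaussian vector in $\mathbb R^N$ has a covariance matrix that is an unknown combination of $k$ known matrices. Kernel weight learning for Gaussian processes and variance component estimation are both instances. The likelihood is not concave, and little is known about efficient estimation when $k$ is large and the vector is observed only once. We give a polynomial-time algorithm for every such model. From one observation it finds, with high probability, a covariance whose log-likelihood is within $\tilde O(k^{3/2})$ of the global maximum, and whose Bhattacharyya divergence from the truth obeys the same bound. The dimension $N$ and the condition number enter only through logarithms, and the known matrices are arbitrary. With logarithmically many independent observations, the algorithm attains the minimax rate up to logarithmic factors. The main idea is to discard part of the observation by a projection. What remains is a complete sample of the projected model, in which least squares is accurate in every direction at once.

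## 1 INTRODUCTION

Estimating a covariance matrix $\Sigma^*=\sum_{a=1}^k\theta_a^*G_a$, with $G_1,\dots,G_k$ known, is a basic problem of machine learning and statistics [1]. When the $G_a$ are kernel matrices, it is the problem of fitting kernel weights in Gaussian process regression [2]. It also contains automatic relevance determination [3], linear mixed models [4], and Toeplitz covariance estimation. In regression and in mixed models the entire response vector is a *single* draw from $\mathcal N(0,\Sigma^*)$, with dependent coordinates.

The standard estimator maximizes the likelihood, which in this context is often called the marginal likelihood. It is computed by local methods such as scoring [1] or majorization-minimization [5], [6]. Their general guarantees concern stationary points [6], and the likelihood can have several local maxima [2], [7]. The main alternative is weighted least squares on second moments, known as MINQUE [8]. Its accuracy depends on a good prior guess of $\Sigma^*$.

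Global guarantees are available in restricted settings. Zwiernik, Uhler and Richards [9] show that the problem behaves like a convex one given about $14N$ independent copies of the vector. Homotopy methods [7] track all critical points and have no polynomial bound on their running time. There are efficient moment estimators for hierarchical and two-factor designs [10], [11], and fast approximations of particular mixed-model estimators [12]. Grid search applies to every design, in time exponential in $k$. To our knowledge, the following question has remained open.

> *Can every linear covariance model be learned from one observation in polynomial time, with an error that is polynomial in $k$ and only polylogarithmic in the dimension and the condition number?*

We answer it affirmatively, with error $\tilde O(k^{3/2})$ in both log-likelihood and divergence (Theorem 2). In contrast, a local maximum can be worse than the global one by order $N$, already for $k=4$ (Proposition 1). As a consequence, Gaussian process regression with $k$ unknown kernel weights can be done efficiently with excess risk $\tilde O(k^{3/2}/N)$ over the Bayes rule that knows the weights (Theorem 3). For one observation our divergence bound exceeds the minimax rate by a factor $\tilde O(\sqrt k)$, and we do not close this gap. With logarithmically many observations the factor $\sqrt k$ disappears (Theorem 4).

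Our starting point is an insight of Tsakiris and Vidal [13] about subspace clustering with missing entries. They showed that a projection which erases observed entries can improve the guarantee, provided that the projected data are analyzed against the *projected* subspaces. We erase the directions in which a covariance fit is unreliable, and then refit in the projected model. Three further ideas are borrowed:

- The determinant argument that counts the erased directions adapts the outlier removal of Dunagan and Vempala [14].
- Repeated rescaling comes from the recursive preconditioning of Kamath, Li, Singhal and Ullman [15].
- Adding noise so that the same data can be reused comes from adaptive data analysis [16], [17].

Notation is fixed in §1.1. In §2 we review MINQUE and define its projected version. The main results are in §3, and §4 treats kernel regression and replicated data. Proofs are in §5, and the appendix collects standard facts.

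### 1.1 Notation and Main Objects

We write $\mathbb S^d$ for the symmetric $d\times d$ matrices, with inner product $\langle X,Y\rangle=\operatorname{tr}(XY)$ and norm $\|X\|_F$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. The letter $C$ denotes universal constants.

**Definition 1.** We use the following objects.

1. **The model.** $\mathcal L\subset\mathbb S^N$ is a linear space of dimension $k$ with a known basis. $\mathcal C\subset\mathcal L$ is a known closed convex set whose members satisfy $I\preceq\Sigma\preceq\kappa I$, where $\kappa\ge2$. The unknown $\Sigma^*$ lies in $\mathcal C$.

2. **The data.** The vectors $y_1,\dots,y_n$ are independent with law $\mathcal N(0,\Sigma^*)$, and $S=\frac1n\sum_iy_iy_i^\top$. When $n=1$ we write $y=y_1$.

3. **The loss and the divergence.**
$$J(\Sigma)=\log\det\Sigma+\operatorname{tr}(\Sigma^{-1}S),$$
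$$\mathrm{Bh}(\Sigma)=\tfrac12\log\det\tfrac{\Sigma+\Sigma^*}{2}-\tfrac14\log\det\Sigma-\tfrac14\log\det\Sigma^*.$$
The log-likelihood is $-nJ/2$ up to a constant. The Bhattacharyya divergence $\mathrm{Bh}(\Sigma)$ equals $-\log\int\sqrt{p_\Sigma p_{\Sigma^*}}$, where $p_\Sigma$ is the density of $\mathcal N(0,\Sigma)$.

4. **Views.** A *view* is a matrix $A\in\mathbb R^{d\times N}$ of full row rank. We allow $d=0$. The vector $Ay$ is a complete sample of the model $A\mathcal LA^\top$. The view is *safe* if $A\Sigma^*A^\top\preceq I$.

5. **Frames.** For a list $E=(E_1,\dots,E_k)$ in $\mathbb S^d$, put $E(w)=\sum_aw_aE_a$ and $E^\dagger(X)=(\langle E_a,X\rangle)_{a\le k}$. The list is an *$\alpha$-frame* if
$$\|E(w)\|_F\le\|w\|\ \text{ for all }w\in\mathbb R^k,\qquad\sum_aE_a^2\preceq\alpha I.$$

6. **Other quantities.** For a failure probability $\delta\in(0,1)$,
$$T=\lceil\log_2\kappa\rceil+1,\qquad\ell=\log\frac{16nNT}{\delta},\qquad\rho=\frac1{16nN}.$$
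The notation $\tilde O$ hides fixed powers of $T$ and $\ell$.

Running times refer to real arithmetic, with spectral decompositions and Gaussian sampling available at polynomial cost. We assume that $\mathcal C$ admits polynomial-time convex minimization, as it does when the weights $\theta_a$ range over a box. An unknown mean in a known subspace can first be removed by projecting onto the orthogonal complement of that subspace [4].

## 2 Review of Linear Covariance Estimation

### 2.1 Weighted Least Squares (MINQUE)

Fix a safe view $A$. Let $R=A\Sigma^*A^\top$, and let $E$ be an orthonormal basis of $A\mathcal LA^\top$. MINQUE estimates $R$ by
$$\hat R=E\big(E^\dagger(Ayy^\top A^\top)\big).$$
Each coefficient is unbiased with variance at most $2$, so $\mathbb E\|\hat R-R\|_F^2\le2k$. For the view $A=\kappa^{-1/2}I$, which is known to be safe, this bounds the squared error in $\Sigma^*$ by $2k\kappa^2$. The largest eigenvalue of a kernel matrix is often of order $N$, and then the bound says nothing.

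It is natural to whiten by $\hat R$ and repeat, but two difficulties arise. First, an error of size $\sqrt k$ in Frobenius norm can make the next view unsafe. A variance informed by a single coordinate, for example, is badly underestimated with constant probability. Second, the next view depends on $y$, so the variance calculation no longer applies. Splitting the coordinates does not remove this dependence, because they are correlated in an unknown way.

### 2.2 MINQUE With Projections (P-MINQUE)

We address the first difficulty by erasing directions $v$ with large *leverage* $\sum_a\|E_av\|^2$. Each erasure changes the model, so the leverages are recomputed every time.

**Definition 2 (Projection step).** The input is a view $A\in\mathbb R^{d\times N}$ and a threshold $\alpha>0$. For an orthogonal projector $P$ on $\mathbb R^d$, consider the quadratic form
$$\phi_P(M)=\|PMP\|_F^2+\rho\|M\|_F^2,\qquad M\in A\mathcal LA^\top.$$
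Let $(M_a)$ be a $\phi_P$-orthonormal basis, and put $Q_P=\sum_a(PM_aP)^2$.

Start with $P=I$. While $\|Q_P\|>\alpha$, replace $P$ by $P-vv^\top$, where $v$ is a unit top eigenvector of $Q_P$.

On termination, let $O$ have orthonormal rows with $O^\top O=P$. Return the view $\dot A=OA$ and the list $E_a=OM_aO^\top$, padded with zeros to length $k$. All choices follow fixed measurable rules.

We address the second difficulty by perturbing the fitted coefficients.

**Definition 3 (P-MINQUE).** The parameters are $\alpha>0$ and $\sigma\ge0$. Round $t$ uses a sample second-moment matrix $S_t$. For one observation, $S_t=yy^\top$ in every round. Set $A_0=\kappa^{-1/2}I$, and for $t=1,\dots,T$ do the following.

1. **Project.** Apply Definition 2 to $A_{t-1}$, obtaining a view $\dot A_t$ and a list $E_t$.
2. **Fit.** Draw a fresh $g_t\sim\mathcal N(0,I_k)$ and set
$$\hat R_t=E_t\big(E_t^\dagger(\dot A_tS_t\dot A_t^\top)+\sigma g_t\big).$$
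3. **Rescale.** Set $A_t=(\hat R_t+\frac14I)^{-1/2}\dot A_t$. If $\hat R_t+\frac14I$ is not positive definite, set $A_t=\dot A_t$.

Put $W=\dot A_T^\top\hat R_T^{-1}\dot A_T$, or $W=0$ if $\hat R_T$ is not positive definite. Return $W$ and a solution $\hat\Sigma$, to additive accuracy $1/n$, of the convex problem
$$\min_{\Sigma\in\mathcal C}\ \operatorname{tr}(W\Sigma)+\operatorname{tr}(\Sigma^{-1}S).\tag{1}$$

At most $N$ directions are ever erased, so the running time is polynomial in $N$, $n$ and $\log\kappa$. Problem (1) is the familiar linearization of $\log\det$, as in [5]. The $T$ rounds find a point at which one linearization suffices.

## 3 Theory for a Single Observation

### 3.1 P-MINQUE Theory

Write $R_t=\dot A_t\Sigma^*\dot A_t^\top$ for the covariance that round $t$ estimates. Let $m$ be the total number of erased directions, and let $\varepsilon=\|\hat R_T-R_T\|_F$.

**Theorem 1 (P-MINQUE, deterministic).** *Always $m\le Tk\ell/\alpha$. If the condition*
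$$\|\hat R_t-R_t\|\le\tfrac14\tag{2}$$
*holds for all $t\le s$, then $A_0,\dots,A_s$ are safe. If it holds for all $t\le T$, then $\frac13I\preceq R_T\preceq I$ and*
$$J(\hat\Sigma)\le J(\Sigma^*)+144\,\varepsilon^2+m\log\kappa+\tfrac1n.\tag{3}$$

Condition (2) concerns only the projected model. We know nothing about the erased directions, and each of them costs $\log\kappa$ in (3). Lowering $\alpha$ erases more of the observation and makes (2) easier to satisfy. Balancing these effects gives the main result.

**Theorem 2 (P-MINQUE, probabilistic).** *There are universal constants $c_1,c_2$ with the following property. Let $n=1$, and run P-MINQUE with*
$$\sigma^2=c_1T\ell\sqrt k,\qquad\alpha^{-1}=c_2T\ell^2\sqrt k.$$
*For every model as in Definition 1 and every $\Sigma^*\in\mathcal C$, with probability at least $1-\delta$,*
$$J(\hat\Sigma)-\min_{\mathcal C}J\le CT^3\ell^3k^{3/2},\qquad\mathrm{Bh}(\hat\Sigma)\le CT^3\ell^3k^{3/2}.\tag{4}$$
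*On the same event, $m\le CT^2\ell^3k^{3/2}$ and $\frac13I\preceq R_T\preceq I$, and the unperturbed fit $\bar R=\hat R_T-\sigma E_T(g_T)$ satisfies*
$$\|\bar R-R_T\|_F^2\le C\ell^2k.\tag{5}$$

The bounds in (4) are totals over all $N$ coordinates. For scale, the matrix $2\Sigma^*$ has divergence of order $N$. The error per coordinate therefore vanishes once $N$ exceeds $k^{3/2}$ by polylogarithmic factors. The $G_a$ need not commute, be positive semidefinite, or be well separated from one another.

No method can achieve divergence $o(k)$ for all models. For $k$ equal diagonal blocks with unknown variances in $[1,2]$, the usual application of Assouad's lemma gives a lower bound of order $k/n$. Inequality (5) shows that P-MINQUE attains the order $k$, up to logarithms and in relative error, on the directions that it keeps.

### 3.2 A Comparison with Local Likelihood Maximization

One might hope that all local optima are good when the data come from the model. This is false.

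**Proposition 1.** *There are models with $k=4$ and $\kappa=O(N^2)$, and matrices $\Sigma^*\in\mathcal C$, such that for $n=1$, with probability tending to one as $N\to\infty$, the loss $J$ has a local minimizer $\Sigma_0$ on $\mathcal C$ with*
$$J(\Sigma_0)\ge J(\Sigma^*)+N/4.$$

On these models Theorem 2 gives a gap that is polylogarithmic in $N$. In the example, two overfitted coordinates hold a shared parameter at the wrong value, and this spoils the fit of the other $N-2$. The projection step is designed to remove such coordinates.

## 4 New Results for Kernel Regression and Replicated Data

Suppose that $y=f+e$, where $f\sim\mathcal N(0,\Sigma^*-I)$ and $e\sim\mathcal N(0,I)$ are independent. In Gaussian process regression, $\Sigma^*-I$ is a nonnegative combination of $k-1$ kernel matrices at arbitrary design points. The Bayes estimate of $f$ is $f^*=y-(\Sigma^*)^{-1}y$, which requires the true weights.

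**Theorem 3 (Regression with unknown kernel weights).** *In the setting of Theorem 2, let $\hat f=y-Wy$. With probability at least $1-\delta$,*
$$\frac1N\|\hat f-f^*\|^2\le\frac{CT^2\ell^3k^{3/2}}{N}.$$

The left side is exactly the excess posterior mean squared error of $\hat f$ at the design points. The bound does not involve the smoothness or the effective dimension of the kernels. Aggregating linear smoothers [18] over a grid of weights gives a remainder of order $\tilde O(k/N)$, but the grid has size exponential in $k$.

When a few independent observations are available, each round can use its own, and no perturbation is needed.

**Theorem 4 (Replicated data).** *Let $n\ge2T$ and $b=\lfloor n/(2T)\rfloor$. Run P-MINQUE with $\sigma=0$ and $\alpha=b/(c_2\ell^2)$. Use disjoint batches of size $b$ in the first $T-1$ rounds, and all remaining observations in the last. With probability at least $1-\delta$,*
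$$J(\hat\Sigma)-\min_{\mathcal C}J\le\frac{CT^3\ell^3k}{n},\qquad\mathrm{Bh}(\hat\Sigma)\le\frac{CT^3\ell^3k}{n}.$$
*If also $n>4c_2T^2\ell^3k$, then on the same event $W^{-1}$ is a positive definite member of $\mathcal L$, and*
$$\mathrm{KL}\big(\mathcal N(0,\Sigma^*)\,\|\,\mathcal N(0,W^{-1})\big)\le\frac{Ck}{n\delta}.$$

By Pinsker's inequality, every linear covariance model can thus be learned in polynomial time to total variation distance $\eta$, with constant confidence, from $O(k/\eta^2)+\tilde O(k)$ observations. Unlike the analysis in [9], this does not require $n\ge N$.

## 5 Proofs

Two lemmas underlie all of the theorems. The first says that few erasures suffice to make every leverage small in the projected model.

**Lemma 1.** *The projection step erases at most $k\ell/\alpha$ directions and returns an $\alpha$-frame $E$. If $A$ is safe, then so is $\dot A$, and $R=\dot A\Sigma^*\dot A^\top$ satisfies*
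$$\|E(E^\dagger(R))-R\|_F\le\frac1{8\sqrt n}.$$

*Proof.* Let $\mathcal M=A\mathcal LA^\top$ have dimension $k'\le k$. Consider one erasure $P'=P-vv^\top$. The vector $v$ lies in the range of $P$, so $P'$ is again a projector. For $X=PMP$,
$$\|X\|_F^2-\|P'XP'\|_F^2=2\|Xv\|^2-(v^\top Xv)^2\ge\|Xv\|^2.$$
Sum this over a $\phi_P$-orthonormal basis. The Gram matrix of $\phi_{P'}$ in that basis then has trace at most $k'-v^\top Q_Pv<k'-\alpha$. It is positive definite, so the inequality $\log x\le x-1$ shows that its determinant is below $e^{-\alpha}$.

Hence, in a fixed Frobenius-orthonormal basis of $\mathcal M$, each erasure multiplies $\det\phi_P$ by at most $e^{-\alpha}$. This determinant starts at $(1+\rho)^{k'}$ and never falls below $\rho^{k'}$. The number of erasures is therefore at most $k\log(1+1/\rho)/\alpha\le k\ell/\alpha$.

On termination, $\sum_aE_a^2=OQ_PO^\top\preceq\alpha I$, and $\|E(w)\|_F^2\le\phi_P(\sum_aw_aM_a)\le\|w\|^2$. So $E$ is an $\alpha$-frame.

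Now let $A$ be safe. Put $M^*=A\Sigma^*A^\top\in\mathcal M$, so that $\|M^*\|_F\le\sqrt N$. Define $\pi(M)=OMO^\top$ on $\mathcal M$, with adjoint $\pi^\dagger$. Then $R=\pi(M^*)\preceq I$. The form $\phi_P$ is represented by the operator $\pi^\dagger\pi+\rho$, so $E\circ E^\dagger=\pi(\pi^\dagger\pi+\rho)^{-1}\pi^\dagger$. It follows that
$$R-E(E^\dagger(R))=\rho\,\pi(\pi^\dagger\pi+\rho)^{-1}M^*.$$
Since $\rho s/(s^2+\rho)\le\sqrt\rho/2$ for all $s\ge0$, the Frobenius norm of the right side is at most $\sqrt{\rho N}/2=1/(8\sqrt n)$. ∎

The second lemma says that, for a frame with small $\alpha$, the sampling error has Gaussian tails down to very small probabilities.

**Lemma 2.** *There is a universal $C_0\ge1$ with the following property. Let $E$ be a fixed $\alpha$-frame in $\mathbb S^d$, with $d\le N$, and let $0\preceq R\preceq I$. Let $\tilde S$ be the second-moment matrix of $b\le n$ independent $\mathcal N(0,R)$ vectors. Put $\xi=E^\dagger(\tilde S-R)$, and let $g\sim\mathcal N(0,I_k)$. If $\ell\le q\le b/\alpha$, then each of the following four inequalities fails with probability at most $e^{-q}$:*
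$$\|g\|\le C_0\sqrt{k+q},\qquad\|E(g)\|\le C_0\sqrt{\alpha q},$$
$$\|\xi\|\le C_0\sqrt{\ell(k+q)/b},\qquad\|E(\xi)\|\le C_0\sqrt{\ell\alpha q/b}.$$

*Proof.* Write $|X|_q=(\mathbb E|X|^q)^{1/q}$. For a unit vector $v$, Cauchy–Schwarz gives
$$\|E(w)v\|\le\|w\|\Big(\sum_a\|E_av\|^2\Big)^{1/2}\le\sqrt\alpha\,\|w\|.$$
So $w\mapsto\|E(w)\|$ is $\sqrt\alpha$-Lipschitz, and Lemma 3 in the appendix yields
$$\big|\|g\|\big|_q\le C\sqrt{k+q},\qquad\big|\|E(g)\|\big|_q\le C\sqrt{\alpha q}.\tag{6}$$

Next we compare $\xi$ with $g$. Put $B_a=b^{-1/2}I_b\otimes(R^{1/2}E_aR^{1/2})$. Then $\sqrt b\,\xi_a=z^\top B_az-\operatorname{tr}B_a$ for a standard Gaussian $z\in\mathbb R^{bd}$. Because $R\preceq I$,
$$\sum_aB_a^2\preceq\frac\alpha bI\preceq I,\qquad\Big\|\sum_aw_aB_a\Big\|_F\le\|w\|.$$
Let $M(z)$ be the matrix with columns $B_1z,\dots,B_kz$, and let $\gamma(z)=\|M(z)\|$. The two bounds above give $\mathbb EMM^\top\preceq I$ and $\mathbb EM^\top M\preceq I$. They also give $\|M(z)\|_F\le\sqrt{\alpha/b}\,\|z\|$, so $\gamma$ is $\sqrt{\alpha/b}$-Lipschitz. By Lemma 3 and $k\le N^2$,
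$$|\gamma|_q\le\sqrt{2\log(bd+k)}+C\sqrt{\alpha q/b}\le C\sqrt\ell.$$

We now use standard decoupling. Let $z'$ be an independent copy of $z$. Then $\sqrt b\,\xi_a$ is the conditional expectation, given $z$, of
$$z^\top B_az-z'^\top B_az'=(z+z')^\top B_a(z-z').$$
The vector with these entries has the law of $2M(z)^\top z'$. Given $z$, the vector $M(z)^\top z'$ is centered Gaussian with covariance at most $\gamma^2I$. Adding a suitable independent centered Gaussian gives it the law of $\gamma g$. Two applications of Jensen's inequality therefore show that every seminorm $\nu$ on $\mathbb R^k$ satisfies
$$|\nu(\xi)|_q\le\frac2{\sqrt b}\,|\gamma|_q\,|\nu(g)|_q\le C\sqrt{\ell/b}\;|\nu(g)|_q.$$
Apply this to the two seminorms in (6). The four claims follow from Markov's inequality $\mathbb P(X>e|X|_q)\le e^{-q}$. ∎

We will apply these lemmas through the decomposition
$$\hat R_t-R_t=\big(E_t(E_t^\dagger(R_t))-R_t\big)+E_t(\xi_t)+\sigma E_t(g_t),\tag{7}$$
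where $\xi_t=E_t^\dagger(\dot A_tS_t\dot A_t^\top-R_t)$.

### 5.1 Proof of Theorem 1

The bound on $m$ follows from Lemma 1.

Define $u_0=\kappa$ and $u_t=1+u_{t-1}/2$. We claim that, as long as (2) holds,
$$u_t^{-1}I\preceq A_t\Sigma^*A_t^\top\preceq I.$$
This is true for $t=0$. Suppose it is true for $t-1$. Since $R_t$ is a compression of $A_{t-1}\Sigma^*A_{t-1}^\top$, we have $u_{t-1}^{-1}I\preceq R_t\preceq I$. Then (2) gives
$$R_t\preceq\hat R_t+\tfrac14I\preceq R_t+\tfrac12I\preceq u_tR_t.$$
Conjugating by $(\hat R_t+\frac14I)^{-1/2}$ proves the claim for $t$.

Now assume (2) for all $t\le T$. Since $u_{T-1}\le2+2^{-(T-1)}\kappa\le3$, we get $\frac13I\preceq R_T\preceq I$. Hence $\hat R_T\succeq\frac1{12}I$ and $\frac14R_T\preceq\hat R_T\preceq\frac74R_T$. The eigenvalues $\lambda_i$ of $\hat R_T^{-1}R_T$ therefore satisfy
$$\tfrac47\le\lambda_i\le4,\qquad\sum_i(\lambda_i-1)^2=\big\|\hat R_T^{-1/2}(R_T-\hat R_T)\hat R_T^{-1/2}\big\|_F^2\le144\,\varepsilon^2.\tag{8}$$

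It remains to compare $J$ with the objective $\tilde J$ of (1). Write $A=\dot A_T$, and split $\mathbb R^N$ into the row space of $A$ and its $m$-dimensional orthogonal complement. For $\Sigma\in\mathcal C$, the Schur complement formula gives
$$\log\det\Sigma=\log\det(A\Sigma A^\top)-\log\det(AA^\top)+r(\Sigma),$$
where $r(\Sigma)$ is the log-determinant of an $m\times m$ Schur complement. The inverse of that complement is a compression of $\Sigma^{-1}$, so $0\le r(\Sigma)\le m\log\kappa$.

Let $\Psi(\Sigma)\ge0$ be the sum of $\lambda-1-\log\lambda$ over the eigenvalues $\lambda$ of $\hat R_T^{-1}A\Sigma A^\top$. These eigenvalues sum to $\operatorname{tr}(W\Sigma)$. Thus
$$J(\Sigma)=\tilde J(\Sigma)-\Psi(\Sigma)+r(\Sigma)+c,$$
with $c$ independent of $\Sigma$. Since $\Sigma^*$ is feasible for (1),
$$J(\hat\Sigma)-J(\Sigma^*)\le\tfrac1n+\Psi(\Sigma^*)+m\log\kappa.$$
Finally, $\lambda-1-\log\lambda\le(\lambda-1)^2$ for $\lambda\ge\frac12$, so (8) gives $\Psi(\Sigma^*)\le144\,\varepsilon^2$. ∎

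### 5.2 Proof of Theorem 2

Set
$$c_1=3C_0^2,\qquad c_2=1024\,C_0^4,\qquad q=4\ell\sqrt k,\qquad D^2=5C_0^2\ell^2k.$$
Direct substitution shows that $\ell\le q\le1/\alpha$ and
$$C_0\sqrt{\ell(k+q)}\le D,\qquad C_0\sqrt{\ell\alpha q}\le\tfrac1{16},\qquad\sigma C_0\sqrt{\alpha\ell}\le\tfrac1{16},\qquad\frac{TD^2}{\sigma^2}\le\frac q2.\tag{9}$$

**Three laws.** Put $h_t=g_t+\xi_t/\sigma$ and $h=(h_1,\dots,h_T)$. Then
$$\hat R_t=E_t\big(E_t^\dagger(R_t)+\sigma h_t\big).$$
With $\Sigma^*$ fixed, induction shows that $A_{t-1}$, $\dot A_t$, $E_t$ and $R_t$ are functions of $h_{<t}$ alone. Likewise $W$ is a function of $h$, and $\xi_t$ is a function of $(y,h_{<t})$.

We study these same functions under three laws for $(y,h)$. In each, $y\sim\mathcal N(0,\Sigma^*)$, and given $(y,h_{<t})$ the vector $h_t$ is Gaussian with covariance $I_k$. Its conditional mean is:

- $\xi_t/\sigma$ under $\mathbb P$, the law of the actual algorithm;
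- $\mu_t:=\mathbf 1\{\|\xi_t\|\le D\}\,\xi_t/\sigma$ under $\mathbb P'$;
- zero under $\mathbb Q$, so that $h$ is independent of $y$.

The density of $\mathbb P'$ with respect to $\mathbb Q$ is $Z=\exp\sum_t(\langle\mu_t,h_t\rangle-\frac12\|\mu_t\|^2)$. We have
$$Z^2=\exp\Big(\sum_t\big(2\langle\mu_t,h_t\rangle-2\|\mu_t\|^2\big)\Big)\cdot\exp\Big(\sum_t\|\mu_t\|^2\Big).$$
The first factor has $\mathbb Q$-expectation one, by successive conditioning. The second is at most $e^{q/2}$, by (9). Cauchy–Schwarz now gives, for every event $\mathcal F$,
$$\mathbb P'(\mathcal F)\le\big(e^{q/2}\,\mathbb Q(\mathcal F)\big)^{1/2}.\tag{10}$$

**The sampling errors.** Put $z=(\Sigma^*)^{-1/2}y$ and $F=(\Sigma^*)^{1/2}W(\Sigma^*)^{1/2}-I$. Let $\mathcal G_1$ be the event on which both of the following hold:

(a) $\|\xi_t\|\le D$ and $\|E_t(\xi_t)\|\le\frac1{16}$, for every $t$ such that $A_{t-1}$ is safe;

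(b) $\|Fz\|\le\|F\|_F+\sqrt{2q}\,\|F\|$.

Part (b) is needed only for Theorem 3.

Under $\mathbb Q$, conditioning on $h$ fixes the views, the frames and $F$, and leaves the law of $y$ unchanged. Lemma 2 with $b=1$, together with (9), bounds the probability that (a) fails by $2Te^{-q}$. Lemma 3(i) bounds the probability that (b) fails by $e^{-q}$. Hence (10) gives
$$\mathbb P'(\mathcal G_1^c)\le\sqrt{3T}\,e^{-q/4}\le2Te^{-\ell}.$$

**The injected noise.** Let $\mathcal G_2$ be the event that
$$\sigma\|E_t(h_t-\mu_t)\|\le\tfrac1{16}\ \text{ for all }t,\qquad\|h_T-\mu_T\|\le C_0\sqrt{k+\ell}.$$
Under $\mathbb P'$, the vector $h_t-\mu_t$ is standard Gaussian given $(y,h_{<t})$. The first two inequalities of Lemma 2, applied with $\ell$ in place of $q$, and (9) give $\mathbb P'(\mathcal G_2^c)\le(T+1)e^{-\ell}$.

**Return to the algorithm.** We claim that on $\mathcal G=\mathcal G_1\cap\mathcal G_2$ every view is safe, $\mu_t=\xi_t/\sigma$ for every $t$, and (2) holds for every $t$. The view $A_0$ is safe. If $A_{t-1}$ is safe, then (a) gives $\mu_t=\xi_t/\sigma$, and so $g_t=h_t-\mu_t$. By (7) and Lemma 1,
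$$\|\hat R_t-R_t\|\le\tfrac18+\tfrac1{16}+\tfrac1{16}=\tfrac14.$$
Theorem 1 then shows that $A_t$ is safe, which completes the induction.

In particular, the densities of $\mathbb P$ and $\mathbb P'$ agree on $\mathcal G$. Therefore
$$\mathbb P(\mathcal G)=\mathbb P'(\mathcal G)\ge1-4Te^{-\ell}\ge1-\delta/4.$$

On $\mathcal G$, equation (7) and the frame property give $\|\bar R-R_T\|_F\le\frac18+D$, which is (5). They also give
$$\varepsilon^2\le\big(\tfrac18+D+\sigma C_0\sqrt{k+\ell}\big)^2\le CT\ell^2k^{3/2}.\tag{11}$$
Theorem 1 yields $\frac13I\preceq R_T\preceq I$ and $m\le c_2T^2\ell^3k^{3/2}$. Since $\log\kappa\le T$, it also yields
$$J(\hat\Sigma)-J(\Sigma^*)\le CT^3\ell^3k^{3/2}.$$
Intersect $\mathcal G$ with the event of Lemma 4 in the appendix. Applying that lemma to a minimizer of $J$ proves the first bound in (4), and applying it to $\hat\Sigma$ proves the second. ∎

### 5.3 Proof of Proposition 1

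Let $\mathcal C$ consist of the block-diagonal matrices
$$\big((1+4N\theta)I_2+H\big)\oplus(1+\theta)I_{N-2},\qquad0\le\theta\le1,\quad0\preceq H\preceq N^2I_2.$$
These span a space of dimension four. Let $\Sigma^*$ correspond to $\theta=1$ and $H=0$.

Let $u$ hold the first two coordinates of $y$, and let $s$ be the sum of squares of the others. With probability tending to one, $1\le\|u\|^2\le N\log N$ and $|s-2N|\le N^{2/3}$. Work on this event, with $N$ large.

Let $\Sigma_0$ correspond to $\theta=0$ and $H=(1-\|u\|^{-2})uu^\top$. Then $J(\Sigma_0)=\log\|u\|^2+1+s$.

Consider any member of $\mathcal C$, and let $\tau_1\ge\tau_2\ge1+4N\theta$ be the eigenvalues of its first block. That block contributes to $J$ at least
$$\log\tau_1+\frac{\|u\|^2}{\tau_1}+\log\tau_2\ge\log\|u\|^2+1+\log(1+4N\theta).$$
The second block contributes at least $s(1-\theta)$. If $\theta\le1/(8N)$, then $\log(1+4N\theta)\ge3N\theta\ge s\theta$. So $\Sigma_0$ is a local minimizer.

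On the other hand, $J(\Sigma^*)=N\log2+s/2+O(\log N)$. Hence $J(\Sigma_0)-J(\Sigma^*)=(1-\log2+o(1))N\ge N/4$. ∎

### 5.4 Proof of Theorem 3

Work on the event $\mathcal G$ of §5.2. We have $\hat f-f^*=-(\Sigma^*)^{-1/2}Fz$, and $\Sigma^*\succeq I$, so $\|\hat f-f^*\|\le\|Fz\|$.

The eigenvalues of $F+I$ are the $\lambda_i$ of (8), together with $m$ zeros. Thus $\|F\|\le3$ and $\|F\|_F^2\le m+144\,\varepsilon^2$. Part (b) of $\mathcal G_1$ gives
$$\|\hat f-f^*\|^2\le2m+288\,\varepsilon^2+36q.$$
The result follows from (11) and the bound on $m$. ∎

### 5.5 Proof of Theorem 4

Each batch is independent of the view and frame applied to it, and has size at least $b$. If $A_{t-1}$ is safe, Lemma 2 with $q=\ell$ gives $\|E_t(\xi_t)\|\le C_0/\sqrt{c_2}\le\frac18$, except with conditional probability $e^{-\ell}$. By (7), Lemma 1 and Theorem 1, condition (2) then holds in round $t$ and $A_t$ is safe. So (2) holds in all rounds, except with probability $Te^{-\ell}\le\delta/4$.

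The last batch has size at least $n/2$. If $A_{T-1}$ is safe, each coordinate of $\xi_T$ has conditional mean zero and variance at most $4/n$. By Markov's inequality, $\|\xi_T\|^2\le16k/(n\delta)$ except with probability $\delta/8+\delta/8$. By Lemma 2, also $\|\xi_T\|^2\le C\ell^2k/n$ except with probability $e^{-\ell}$. Since $(T+1)e^{-\ell}\le\delta/4$, with total failure probability at most $\delta/2$ we obtain (2) for all $t$ and
$$\varepsilon^2\le\frac{Ck}n\min\{\ell^2,\delta^{-1}\}.$$

Because $b\ge n/(4T)$, Theorem 1 gives $m\le4c_2T^2\ell^3k/n$. Inequality (3) and Lemma 4 now prove the first two claims.

If $n>4c_2T^2\ell^3k$, the integer $m$ is zero, so $\dot A_T$ is invertible. Since $\hat R_T\in\dot A_T\mathcal L\dot A_T^\top$ is positive definite, $W^{-1}$ is a positive definite member of $\mathcal L$. The Kullback–Leibler divergence equals $\Psi(\Sigma^*)/2$, which is at most $72\,\varepsilon^2$. ∎

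## 6 Conclusions

Every linear covariance model can be learned from a single observation in polynomial time, with total error $\tilde O(k^{3/2})$. The algorithm erases a bounded number of directions so that least squares in the projected model is accurate in operator norm. Two questions remain: whether error $\tilde O(k)$ is efficiently attainable from one observation, and what can be guaranteed when the model is misspecified.

## Appendix

**Lemma 3 (Gaussian tools).**

*(i) [19, Theorem 5.6] If $g$ is a standard Gaussian vector and $\psi$ is $L$-Lipschitz, then $\mathbb P(\psi(g)>\mathbb E\psi(g)+Lt)\le e^{-t^2/2}$ for $t\ge0$. By integration, if $\psi\ge0$ and $q\ge1$, then*
$$(\mathbb E\psi(g)^q)^{1/q}\le\mathbb E\psi(g)+CL\sqrt q.$$

*(ii) [20, Theorem 4.1.1] If $X=\sum_ig_iX_i$, with fixed $d_1\times d_2$ matrices $X_i$ and independent standard Gaussian $g_i$, then*
$$\mathbb E\|X\|\le\sqrt{2\max\{\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|\}\,\log(d_1+d_2)}.$$

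The next lemma is an instance of a classical covering argument [21]. We include the proof for completeness.

**Lemma 4.** *With probability at least $1-\delta/2$, every $\Sigma\in\mathcal C$ satisfies*
$$0\le4\,\mathrm{Bh}(\Sigma)\le J(\Sigma)-J(\Sigma^*)+\frac{Ck(T+\ell)}n.$$

*Proof.* Nonnegativity follows from Cauchy–Schwarz. Let $\eta=\delta/(nN\kappa)$. The set $\mathcal C$ lies in an operator-norm ball of radius $\kappa$ in a $k$-dimensional space. It therefore contains an $\eta$-net of size at most $(1+2\kappa/\eta)^k\le e^{k(\ell+2T)}$.

For fixed $\Sigma$, the expected square root of the likelihood ratio is
$$\mathbb E\exp\big(-\tfrac n4(J(\Sigma)-J(\Sigma^*))\big)=e^{-n\,\mathrm{Bh}(\Sigma)}.$$
Markov's inequality and a union bound prove the claim on the net, except with probability $\delta/4$.

Also $\operatorname{tr}S\le4N\kappa/\delta$, except with probability $\delta/4$. On $\{\Sigma\succeq I\}$, the functions $J$ and $\mathrm{Bh}$ are Lipschitz in operator norm, with constants $N+\operatorname{tr}S$ and $N/2$. Passing to the nearest net point therefore changes $J-4\,\mathrm{Bh}$ by at most $7/n$. ∎
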